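\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\Rs}{R_{\mathrm{sym}}}
\newcommand{\Rl}{R_{\mathrm{lex}}}
\newcommand{\Rf}{R_{\mathrm{fix}}}
\newcommand{\PHP}{\mathrm{PHP}}
\newcommand{\FPHP}{\mathrm{FPHP}}
\newcommand{\CC}{\mathrm{CC}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{Variable Elimination and the Price of Lost Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded variable elimination (BVE) can remove symmetries from a CNF formula.
Anders (SAT 2022) prevents this by eliminating only whole orbits of variables.
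We ask how far this restriction can be relaxed.
We bound elimination by the number of clauses, and measure its cost by the length of resolution refutations that use the global syntactic symmetries of the output.

In the worst case, almost no relaxation is possible.
For every $\varepsilon>0$ we construct formulas with $N$ variables and refutations of length $O(N)$ in which BVE can eliminate $N^{\Omega(1)}$ variables.
After \emph{any} $k$ steps of BVE, the shortest refutation with the symmetry rule has length between $N^{(1-\varepsilon)(k-1)}$ and $N^{k+1}$.
The lower bound also holds for lex-leader symmetry breaking.
Standard formulas suffer as well.
After some run of BVE, the pigeonhole principle with $n$ holes needs length $2^{\Omega(n^{1/3})}$ with the symmetry rule.
After a random exhaustive run, the clique-coloring formula with $n$ colors and $n^6$ vertices needs length $2^{\Omega(n)}$ with high probability.
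Before preprocessing, both have refutations of polynomial length.
\end{abstract}

\section{Introduction}
Preprocessing and symmetry exploitation both make SAT instances easier, but the first can obstruct the second.
Anders \cite{anders} observed this on the pigeonhole principle.
With the symmetry breaker \textsc{BreakID} \cite{breakid}, an instance with 14 holes is solved in under a second.
If a preprocessor is run first, the same tools time out, although more than $10^{10}$ symmetries remain.

This observation led Anders to classify preprocessing rules by whether they preserve symmetry.
Bounded variable elimination (BVE) \cite{eb} does not.
His remedy, \emph{symmetric variable elimination}, only eliminates unions of orbits.
The remedy is strict, and his preprocessor does not eliminate any variable that might be moved by a symmetry.
It is natural to hope for a compromise.
A preprocessor could split a limited number of orbits, choose them carefully, and leave enough symmetry for the solver.
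How many variables can be eliminated in this way?
Is there always a good elimination order?

Counting symmetries does not answer these questions, as the experiment shows.
We therefore measure the length of refutations, using either Krishnamurthy's symmetry rule \cite{kri} or resolution with lex-leader predicates \cite{cglr}.
Exponential lower bounds are known for the symmetry rule and for its stronger local variants \cite{urq,au,sze,gae}.
The known separations modify a symmetric formula by a construction designed to obstruct some of its symmetries.
In our setting the modification is made by the preprocessor, which only removes variables and may choose them as well as it can.
The effect of the elimination order on pigeonhole formulas has been studied experimentally by Reeves and Heule \cite{rh}.
We know of no earlier superpolynomial lower bound on what BVE costs symmetry reasoning.

\xparagraph{Contribution.}
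We show that, in the worst case, the restriction to whole orbits can be relaxed by only a constant number of variables.
We construct formulas on which \emph{every} run of $k$ steps of BVE raises the length of refutations from $O(N)$ to at least $N^{(1-\varepsilon)(k-1)}$, where $N$ is the number of variables (Theorem~\ref{thm:every}).
For the symmetry rule we prove an upper bound of $N^{k+1}$, so the exponent is essentially exact.
On these formulas, a run keeps refutations polynomial if and only if it eliminates $O(1)$ of the $N^{\Omega(1)}$ variables that an exhaustive run eliminates.

\xparagraph{Standard Formulas.}
A superpolynomial loss also occurs on two common benchmark families (see Table~\ref{tab:results}).
\begin{enumerate}
\item On the pigeonhole principle, \emph{some} exhaustive run of BVE makes both methods fail, while leaving at least $\lceil n/2\rceil!$ symmetries (Theorem~\ref{thm:php}).
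Here the order matters, since other runs keep refutations with the symmetry rule polynomial.
We do not claim that the run in the experiment of \cite{anders} is one of the bad ones.
\item On clique-coloring formulas with $n$ colors and $n^6$ vertices, a \emph{random} exhaustive run makes both methods fail with high probability (Theorem~\ref{thm:cc}).
\end{enumerate}
All lower bounds allow every global syntactic symmetry of the preprocessed formula, whether or not it comes from the input.
The lex-leader bounds hold for every variable order and every set of symmetries, chosen after preprocessing.
Local and dynamic symmetries are not covered.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}\hline
formula & runs of BVE & symmetry rule & lex-leader\\\hline
keyed ordering & every run of $k$ steps & $\ge N^{(1-\varepsilon)(k-1)}$ & $\ge N^{(1-\varepsilon)(k-1)}$\\
 & every run of $k$ steps & $\le N^{k+1}$ & \\\hline
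pigeonhole & some exhaustive run & $\ge 2^{\Omega(n^{1/3})}$ & $\ge 2^{n^{\Omega(1)}}$\\
 & every exhaustive run & $\le 2^{O(\sqrt n)}$ & \\\hline
clique-coloring & random exhaustive run, w.h.p. & $\ge 2^{\Omega(n)}$ & $\ge 2^{n^{\Omega(1)}}$\\\hline
\end{tabular}
\caption{Length of the shortest refutation after BVE. Before BVE, all three families have refutations of polynomial length with either method.}\label{tab:results}
\end{table}

\section{Refutations and Variable Elimination}
We first fix the proof systems and describe how BVE acts on the clauses that matter here.

\xparagraph{SAT.}
A clause is a set of literals.
A formula $F$ is a set of non-tautological clauses over a set $\Var(F)$ of variables.
A \emph{symmetry} of $F$ is a permutation $\varphi$ of the literals that commutes with negation and satisfies $\varphi(F)=F$.
The symmetries form the group $\Aut(F)$, which acts on assignments by $\alpha\mapsto\alpha\circ\varphi$.
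We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

\xparagraph{Refutations.}
A \emph{refutation} of $F$ is a sequence of clauses, called lines, that ends with the empty clause.
Each line $C$ satisfies one of the following.
\begin{enumerate}
\item It is a tautology or contains a clause of $F$.
\item There are a variable $x$ and earlier lines $C_1\subseteq C\cup\{x\}$ and $C_2\subseteq C\cup\{\n x\}$, possibly equal.
\item It equals $\varphi(C')$ for an earlier line $C'$ and some $\varphi\in\Aut(F)$.
\end{enumerate}
The first two rules are resolution with weakening.
The third is the \emph{symmetry rule}, and the resulting system is known as SRC-I \cite{urq}.
We write $\Rs(F)$ for the least number of lines in a refutation.

\xparagraph{Symmetry Breaking.}
Let $v_1,\dots,v_N$ list one literal of each variable.
The \emph{lex-leader predicate} of a symmetry $\varphi$ has its own new variables $e_0,\dots,e_N$.
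It consists of clauses expressing
\[e_0,\qquad e_i\leftrightarrow\bigl(e_{i-1}\wedge(v_i\leftrightarrow\varphi(v_i))\bigr),\qquad \bigl(e_{i-1}\wedge\varphi(v_i)\bigr)\to v_i\qquad(i\in[N]).\]
It states that $\alpha$ is lexicographically at least $\alpha\circ\varphi$.
Let $\Rl(F)$ be the least length of a resolution refutation of $F$ together with such predicates, over all lists and all sets of symmetries.

One of our lower bounds holds for a more generous measure.
Let $B$ be a formula over $\Var(F)$ and new variables.
We call $B$ a \emph{breaking formula} if there is an assignment $\beta$ of the new variables such that $\alpha\cup\beta$ satisfies $B$ whenever $\alpha$ is fixed by all of $\Aut(F)$.
Lex-leader predicates qualify, with all $e_i$ true.
So does every predicate without new variables that accepts an assignment from each orbit of assignments.
Let $\Rf(F)$ be the least length of a refutation of $F\cup B$, over all breaking formulas $B$.
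Here the symmetry rule may use $\Aut(F)$, acting trivially on the new variables.
Then $\Rf(F)\le\min\{\Rs(F),\Rl(F)\}$.
This combination need not be sound, and we use it only in lower bounds.

Our input formulas have short refutations by the usual argument ``without loss of generality''.

\begin{lemma}\label{lem:wlog}
Let $l_1,\dots,l_r$ be literals of distinct variables, let $D_1,\dots,D_r$ be nonempty clauses, and let $D_{r+1}=\emptyset$.
Suppose that each literal of $D_i$ is the image of $l_i$ under a symmetry of $F$ that fixes $l_1,\dots,l_{i-1}$.
Suppose also that the clauses $\n{l_1}\vee\dots\vee\n{l_{i-1}}\vee D_i$ for $i\in[r+1]$ can be derived from $F$ by resolution in $M$ lines in total.
Then $\Rs(F)\le M+2\sum_i|D_i|$ and $\Rl(F)\le M+O(r\sum_i|D_i|)$.
\end{lemma}
\begin{proof}
Let $E_i=\n{l_1}\vee\dots\vee\n{l_i}$.
The clause $E_r$ is given.
From $E_i$ the symmetry rule gives $E_{i-1}\vee\n l$ for each $l\in D_i$.
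Resolving these with $E_{i-1}\vee D_i$ gives $E_{i-1}$, and $E_0$ is empty.

For the second bound, let the list begin with $l_1,\dots,l_r$.
For $l\in D_i\smallsetminus\{l_i\}$, the predicate of the corresponding symmetry yields $\n l\vee l_i$ in $O(r)$ lines.
We can then derive the units $l_1,\dots,l_r$ in turn and resolve them with $E_r$.
\end{proof}

\xparagraph{Variable Elimination.}
Eliminating $x$ replaces the clauses containing $x$ or $\n x$ by their non-tautological resolvents on $x$.
We regard the result as a formula over $\Var(F)\smallsetminus\{x\}$.
The step is \emph{bounded} if the number of clauses does not increase.
A \emph{run} of BVE is a sequence of bounded steps, and it is \emph{exhaustive} if it cannot be extended.
On our formulas every bounded step decreases the number of clauses, so demanding a strict decrease, as in \cite{anders}, gives the same runs.

A resolvent is \emph{new} if it is neither a tautology nor a clause of the formula.
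If a variable has more distinct new resolvents than occurrences, then its elimination is not bounded.

\xparagraph{Choice Clauses.}
A clause $s_1\vee\dots\vee s_r$ with $r\ge3$ is a \emph{choice clause} if every other clause contains none of its literals and at most one of their negations.
This is a special case of the unique literal clauses used in \cite{ach}.
Eliminating $s_a$ deletes the choice clause and replaces $\n{s_a}$ by $\{s_b: b\ne a\}$ everywhere.
The number of clauses drops by one, so the step is bounded.
We call $a$ the \emph{default}.

To describe both formulas at once, we define the \emph{guard} $\Gamma_b$.
It is $\{s_c:c\neq b\}$ if $b$ is the default, and $\{\n{s_b}\}$ otherwise.
An assignment \emph{selects} $b$ if it makes $s_b$ true, unless $s_b$ has been eliminated, and makes all other $s_c$ false.
It then falsifies $\Gamma_b$ and satisfies the other guards.

\section{The Cost of an Eliminated Variable}
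We begin with a limit on the damage that one step can do to any formula.

\begin{lemma}\label{lem:upper}
Let $l$ be a literal that occurs in $d$ clauses of an unsatisfiable formula $F$ and whose orbit has size $r$.
Let $F'$ result from eliminating its variable.
Then $\Rs(F')\le(d+1)\,r\,\Rs(F)$.
\end{lemma}
\begin{proof}
The stabilizer $H$ of $l$ has index $r$ and acts on $F'$ by symmetries.
Write $\Aut(F)=H\psi_1\cup\dots\cup H\psi_r$.
Replace each line $C$ of a shortest refutation by $\psi_1(C),\dots,\psi_r(C)$.
If $C=\varphi(C')$ and $\psi_i\varphi=h\psi_j$ with $h\in H$, then $\psi_i(C)=h(\psi_j(C'))$.
We obtain a refutation of length $r\Rs(F)$ that only uses $H$.

Let $F_0$ consist of the clauses containing neither $l$ nor $\n l$.
Let $\mathcal D=\{C\smallsetminus\{l\}:l\in C\in F\}$, and define $\mathcal E$ in the same way for $\n l$.
Set $l$ to true or to false, drop the satisfied lines, and delete the false literal from the others.
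Since $H$ fixes $l$, this gives refutations of $F_0\cup\mathcal E$ and of $F_0\cup\mathcal D$ that only use $H$.

In the first refutation, replace each line $C$ by the $d$ clauses $C\cup D$ with $D\in\mathcal D$.
For $E\in\mathcal E$, the clause $E\cup D$ is a tautology or belongs to $F'$.
Symmetry steps remain valid because $H$ permutes $\mathcal D$.
We have therefore derived $\mathcal D$ from $F'$, and we append the second refutation.
\end{proof}

In particular, eliminating a variable of a choice clause costs a factor of at most $4N$ in a formula with $N$ variables.
Our main result is that nearly this factor can be unavoidable, step after step.

\begin{theorem}\label{thm:every}
For every $\varepsilon>0$ there are $\delta>0$ and an infinite family of unsatisfiable formulas $F$, with $N$ variables and size $O(N^3)$, that have the following properties.
\begin{enumerate}
\item $\Rs(F)\le N$ and $\Rl(F)=O(N)$.
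\item Every exhaustive run of BVE eliminates at least $N^\delta$ variables. No nonempty run eliminates a union of orbits.
\item If $F'$ results from any run of $k\geq1$ steps, then
\[N^{(1-\varepsilon)(k-1)}\le\Rf(F')\le\Rs(F')\le N^{k+1}.\]
\end{enumerate}
\end{theorem}

\subsection{Keyed Ordering Formulas}
We start from the ordering principle \cite{kri}, which states that a finite order has a minimal element.
It has short resolution refutations \cite{sta}, but they need wide clauses \cite{bg}.
We give each element a key, and let the keys determine which variables represent the order.
Symmetry allows a refutation to assume that all keys are zero.
Each elimination step will remove this freedom for one key.

Throughout this section, $m$ is sufficiently large and $q\ge m^4$.
For distinct \emph{elements} $u,v\in[m]$ and $a\in\mathbb Z_q$ we have variables $s_{u,a}$, $x_{u,v,a}$ and $y_{u,v,a}$, so $N=m(2m-1)q$.
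The \emph{selector} $s_{u,a}$ says that $u$ has key $a$.
The $x$-variables are copies of the statement $u>v$, and the $y$-variables name $v$ as a witness that $u$ is not minimal.
Let $\Delta_v=\{0,1,v+2\}$.
These offsets only serve to exclude unwanted symmetries.

The formula $F$ contains the choice clause $\bigvee_a s_{u,a}$ for each $u$, with guards $\Gamma_{u,a}$.
For all distinct $u,v,w$ and all $a,b,c\in\mathbb Z_q$ it also contains
\begin{align}
&\Gamma_{u,a}\vee\textstyle\bigvee_{v'\ne u}\bigvee_{d\in\Delta_{v'}}y_{u,v',a+d},\tag{P}\\
&\Gamma_{u,a}\vee\Gamma_{v,b}\vee\n{y_{u,v,a+d}}\vee x_{u,v,a-b}\qquad(d\in\Delta_v),\tag{I}\\
&\Gamma_{u,a}\vee\Gamma_{v,b}\vee\n{x_{u,v,a-b}}\vee\n{x_{v,u,b-a}},\tag{A}\\
&\Gamma_{u,a}\vee\Gamma_{v,b}\vee\Gamma_{w,c}\vee\n{x_{u,v,a-b}}\vee\n{x_{v,w,b-c}}\vee x_{u,w,a-c}.\tag{T}
\end{align}
We write $P_{u,a}$ for the first of these.
Each $t\in\mathbb Z_q^m$ defines a symmetry of $F$, the \emph{shift}
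\[s_{u,a}\mapsto s_{u,a+t_u},\qquad y_{u,v,a}\mapsto y_{u,v,a+t_u},\qquad x_{u,v,a}\mapsto x_{u,v,a+t_u-t_v}.\]
For $K\subseteq[m]$, let $F_K$ result from eliminating $s_{u,0}$ for all $u\in K$.

\begin{lemma}\label{lem:runs}
The bounded steps on $F_K$ are exactly the eliminations of the selectors $s_{u,a}$ with $u\notin K$.
Hence every run of $k$ steps on $F$ yields, up to renaming by a shift, some $F_K$ with $|K|=k$.
\end{lemma}
\begin{proof}
These selectors lie in choice clauses, so their elimination is bounded.
We check the other variables.

The variable $y_{u,v,e}$ occurs in $3+3q$ clauses.
At least two of the three keys in $e-\Delta_v$ are nonzero.
Choose $a,a'$ among these two, possibly equal, and choose any $b$.
Resolve $P_{u,a}$ with the clause (I) that contains $\Gamma_{u,a'}$, $\Gamma_{v,b}$ and $\n{y_{u,v,e}}$.
The resolvent is not a tautology, and it is new because it contains positive $y$-literals and an $x$-literal.
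Its $y$-literals determine $a$, its guard for $v$ determines $b$, and its $x$-literal then determines $a'$.
This gives $4q>3+3q$ new resolvents.

Each remaining variable occurs in $O(m^2q^2)$ clauses, which is less than $(q-2)^3$.
Let $u,v,w,w'$ be distinct.
For $x_{u,v,e}$, resolve the clause (T) for the elements $(u,w,v)$ and keys $(a,c,a-e)$ with the one for $(u,v,w')$ and $(a,a-e,c')$, where all keys are nonzero.
For $s_{u,a}$ with $u\in K$ and $a\neq0$, resolve the clause (T) for $(u,v,w)$ and $(0,b,c)$ with the one for $(u,v,w')$ and $(a,b,c')$, where $b,c,c'\ne0$.
In both cases we get at least $(q-2)^3$ non-tautological resolvents, distinguished by their negative selectors.
They are new because they contain selectors of four elements.
\end{proof}

Next, we show that elimination creates no hidden symmetry.

\begin{lemma}\label{lem:aut}
The symmetries of $F_K$ are exactly the shifts with $t_u=0$ for all $u\in K$.
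\end{lemma}
\begin{proof}
These shifts are symmetries.
Conversely, let $\varphi\in\Aut(F_K)$.
Call a clause short if it has fewer than $q$ literals.
The short clauses are the clauses (P), (I), (A) and (T) without a default guard, and their lengths are $3m-2$, $4$, $4$ and $6$.
The positive selectors are exactly the literals that occur in no short clause.
The positive $y$-literals are exactly the non-selector literals in clauses of length $3m-2$.
So $\varphi$ preserves the three kinds of variables, the signs of selectors and $y$-literals, and hence the types (P) and (I).

Two selectors belong to different elements exactly if their negations occur in a common clause.
So $\varphi$ induces a permutation $\pi$ of the elements.
It preserves $K$, the set of elements with $q-1$ selectors.
Thus $\varphi(\Gamma_{u,a})=\Gamma_{\pi u,\varphi_u(a)}$ for permutations $\varphi_u$ of $\mathbb Z_q$, with $\varphi_u(0)=0$ for $u\in K$.

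The clauses (P) show that $\varphi$ maps $y$-variables with first index $u$ to those with first index $\pi u$.
The clauses (I) then show that each $y_{u,v,e}$ is mapped to some $y_{\pi u,\pi v,e'}$, and that
\[\varphi(x_{u,v,a-b})=x_{\pi u,\pi v,\varphi_u(a)-\varphi_v(b)}.\]
Comparing $(a,b)$ with $(a+1,b+1)$ gives $\varphi_u(a+1)-\varphi_u(a)=\varphi_v(b+1)-\varphi_v(b)$ for all $a,b$ and $u\ne v$.
Hence $\varphi_u(a)=\lambda a+t_u$, where $\lambda$ does not depend on $u$.

The literal $y_{u,v,e}$ lies in $P_{u,a}$ exactly if $a\in e-\Delta_v$.
Therefore $\varphi_u(e-\Delta_v)=e'-\Delta_{\pi v}$, and so $\lambda\Delta_v=\Delta_{\pi v}+\mu$ for some $\mu\in\mathbb Z_q$.
The left side contains $0$ and $\lambda$, so we can represent $\mu$ and $\lambda$ by integers of absolute value at most $m+2$.
As $q>2(m+2)^2$, the equation then holds over the integers.
The right side contains two consecutive integers, so $\lambda=\pm1$.
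The gaps of $\Delta_v$ are $1$ and $v+1\ge2$, in this order, so $\lambda=1$ and $\pi v=v$.
Finally $e'=e+t_u$, and $\varphi$ is the shift by $t$.
\end{proof}

\subsection{A Lower Bound for Every Run}
The formula $F_K$ still has $q^{m-k}$ symmetries.
We make them useless by considering only assignments that they all fix.
A similar reduction, for symmetries that fix the relevant clauses, appears in \cite[Theorem~18]{gae}.
We then choose the keys in $K$ at random.
This step follows the random restrictions for relativized formulas of Dantchev and Riis \cite{dr} and of Atserias, Lauria and Nordstr\"om \cite{aln}.

\begin{lemma}\label{lem:lower}
If $|K|=k\ge2$, then
\[\Rf(F_K)\ge\left(\frac{q}{17(4k+\log q)}\right)^{k-1}.\]
\end{lemma}
\begin{proof}
Fix a breaking formula $B$ with its assignment $\beta$, and a refutation of $F_K\cup B$.

\textit{(Elements outside $K$.)}
Fix a linear order $\succ$ on $[m]$ in which $K$ lies below all other elements.
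Define a partial assignment $\rho$ as follows.
For $u\notin K$, all $s_{u,a}$ are true.
For $\{u,v\}\not\subseteq K$, the variable $x_{u,v,a}$ is true exactly if $u\succ v$, and $y_{u,v,a}$ is true exactly if $v\in K$.
These values do not depend on $a$.
By Lemma~\ref{lem:aut}, every symmetry fixes each variable that $\rho$ leaves unassigned.
Hence every complete extension of $\rho\cup\beta$ is fixed by $\Aut(F_K)$ and satisfies $B$.

Moreover, $\rho$ satisfies the remaining choice clauses and every clause with a guard of an element outside $K$.
This is immediate for (P), (I) and (A).
For (T), if at most one of $u,v,w$ lies in $K$, then all three $x$-variables follow $\succ$.
If only $u$, only $v$, or only $w$ lies outside $K$, then the third, first, or second $x$-literal is true, respectively.

\textit{(Elements in $K$.)}
Choose $z\in\mathbb Z_q^K$ uniformly at random, and let each $u\in K$ select $z_u$.
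Call the variables $x_{u,v,a}$ and $y_{u,v,a}$ with $u,v\in K$ \emph{inner}.
Among these, call $x_{u,v,z_u-z_v}$ and $y_{u,v,z_u+d}$ for $d\in\Delta_v$ \emph{active}.
There are fewer than $4k^2$ active variables.
Give the other inner variables independent uniformly random values.
Together with $\rho$ and $\beta$, this defines a partial assignment $\sigma$ that leaves only the active variables unassigned.

A complete extension of $\sigma$ is \emph{ordered} if there is a linear order $>$ on $K$ such that
\begin{itemize}
\item the active $x$-variable of $(u,v)$ is true exactly if $u>v$,
\item an active $y$-variable of $(u,v)$ is true only if $u>v$, and
\item for each $u$ except the minimum, some active $y$-variable with first index $u$ is true.
\end{itemize}
If the minimum is $u$, then $P_{u,z_u}$ is the only clause of $F_K\cup B$ that this assignment falsifies.

\textit{(Some line depends on almost all keys.)}
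Associate the edge $\{u,v\}$ with each inner variable $x_{u,v,a}$, and the edge $\{0,u\}$ with each inner variable $y_{u,v,a}$.
For a clause $C$, let $G(C)$ be the graph on $K\cup\{0\}$ formed by the edges of its active variables.
We claim that for every $\sigma$ there is a line $C$ that is not satisfied by $\sigma$ and for which $G(C)$ has at most two components.

Call $C$ \emph{open} if it is falsified by an ordered assignment whose minimum is not connected to $0$ in $G(C)$.
The empty clause is open.
Let $C$ be the first open line, with witness $\alpha$.
It is not a tautology.
It contains no input clause, since that clause would be $P_{u,z_u}$ for the minimum $u$, which joins $u$ to $0$.
It is not obtained by the symmetry rule, since symmetries fix $\alpha$ and all active variables, so the premise would be open.
Hence there are earlier lines $C_1\subseteq C\cup\{x\}$ and $C_2\subseteq C\cup\{\n x\}$.

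Suppose that $G(C)$ has at least three components.
The graph $G(C\cup\{x\})$ has at most one more edge, so it has a component $W$ with $0\notin W$.
Change the order of $\alpha$ by moving $W$ to the bottom, keeping the order within $W$ and within $K\smallsetminus W$.
Update the active $x$-variables accordingly.
For each $u$ not adjacent to $0$ in $G(C)$, make the active $y$-variables of $(u,v)$ true exactly if now $u>v$.
For each $u$ adjacent to $0$, keep them.
Such an element $u$ was not the minimum, so it has a true $y$-variable.
It is not in $W$, so everything that was below it stays below it.

The new assignment is therefore ordered, and its minimum lies in $W$.
It agrees with $\alpha$ on the variables of $C$, because no edge of $G(C)$ leaves $W$.
So it falsifies $C_i$ for some $i\in\{1,2\}$.
Since $G(C_i)\subseteq G(C\cup\{x\})$, the line $C_i$ is open.
This contradicts the choice of $C$ and proves the claim.

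\textit{(Counting.)}
Fix a line $C$ with $w$ inner variables, and let $w_0=4k^2+k\log q$.
We bound the probability that $C$ has both properties in the claim.
If $w>w_0$, then for every $z$ more than $k\log q$ of its variables receive random values.
So $\sigma$ fails to satisfy $C$ with probability at most $q^{-k}$.

Now let $w\le w_0$.
If $G(C)$ has at most two components, then $C$ contains $k-1$ active variables whose edges are distinct and form a forest.
Fix $k-1$ inner variables with such edges.
Root each tree, using $0$ as the root of its own tree, and reveal the keys from the roots downwards.
For the variable of an edge to be active, the key of the lower endpoint must take one of at most three values.
So all $k-1$ variables are active with probability at most $(3/q)^{k-1}$.
The probability for $C$ is thus at most
\[\binom{w}{k-1}\Bigl(\frac3q\Bigr)^{k-1}\le\Bigl(\frac{3\mathrm e\,w_0}{(k-1)q}\Bigr)^{k-1}\le\Bigl(\frac{17(4k+\log q)}{q}\Bigr)^{k-1}.\]
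This bound also exceeds $q^{-k}$.
By the claim, the probabilities of all lines sum to at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Fix an integer $c\ge4$ with $3/(c+2)<\varepsilon$, and let $q=m^c$.
Then $N=\Theta(m^{c+2})$, and $F$ has size $O(m^3q^3)=O(N^3)$.

Consider the clauses in which all keys are $0$, and ignore their guards.
Resolving (P) with (I) gives $\bigvee_{v\neq u}x_{u,v,0}$ for each $u$.
Together with (A) and (T), this is the ordering principle, which has a resolution refutation of length $O(m^3)$ \cite{sta}.
With the guards restored, we obtain a derivation of $\bigvee_u\n{s_{u,0}}$.
Apply Lemma~\ref{lem:wlog} with $l_u=s_{u,0}$, with the choice clause of $u$ as $D_u$, and with shifts of a single key.
This gives $\Rs(F)=O(mq)$ and $\Rl(F)=O(m^2q)$, and the first item follows for large $m$.

By Lemma~\ref{lem:runs}, a run eliminates at most one selector of each element and nothing else, and an exhaustive run has $m$ steps.
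The $q$ selectors of an element lie in one orbit.
This proves the second item.

The lower bound in the third item is trivial for $k=1$.
For $2\le k\le m$, the base in Lemma~\ref{lem:lower} is $\Omega(m^{c-1})$, which is at least $N^{1-\varepsilon}$ for large $m$.
For the upper bound, each step eliminates a selector that occurs positively once and whose orbit has size $q$, by Lemma~\ref{lem:aut}.
Lemma~\ref{lem:upper} gives $\Rs(F')\le(2q)^kN\le N^{k+1}$.
\end{proof}

\section{Standard Formulas}
On the next two families, the surviving symmetries move the assignments that we need.
We therefore replace fixed assignments by invariant \emph{sets} of assignments.

\begin{definition}[Pigeonhole family]\label{def:family}
A \emph{pigeonhole family of order $t$} for $F$ consists of a partition $\Var(F)=V_0\cup\dots\cup V_{t+1}$, a nonempty set $X_0$ of assignments of $V_0$, and nonempty sets $X_{c,j}$ of assignments of $V_c$ for $c\in[t+1]$ and $j\in[t]$.
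For $\chi:[t+1]\to[t]$, let $X_\chi=X_0\times\prod_cX_{c,\chi(c)}$.
We require the following.
\begin{enumerate}
\item Every symmetry of $F$ preserves each part of the partition, the set $X_0$, and each set $X_{c,j}$.
\item For each $A\in F$ there are $c\ne c'$ and $j$ such that $\chi(c)=\chi(c')=j$ whenever some assignment in $X_\chi$ falsifies $A$.
\end{enumerate}
\end{definition}

The functional pigeonhole formula $\FPHP_t$ has variables $r_{cj}$ for $c\in[t+1]$ and $j\in[t]$.
It consists of the pigeon clauses $\bigvee_jr_{cj}$, the hole clauses $\n{r_{cj}}\vee\n{r_{c'j}}$ for $c\neq c'$, and the functional clauses $\n{r_{cj}}\vee\n{r_{cj'}}$ for $j\ne j'$.
We use two classical results.
Its resolution refutations have length $2^{\Omega(t)}$ (\cite{hak}, see \cite{raz} for this version).
For each fixed depth, its Frege refutations of that depth have size $2^{t^{\Omega(1)}}$ \cite{pbi,kpw}.

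\begin{lemma}\label{lem:family}
If a formula $F$ with $t^{O(1)}$ variables has a pigeonhole family of order $t$, then $\Rs(F)\ge2^{\Omega(t)}$ and $\Rl(F)\ge2^{t^{\Omega(1)}}$.
\end{lemma}
\begin{proof}
\textit{(Symmetry rule.)}
For a clause $C$, let $C^c$ be its part over $V_c$.
For $c\ge1$, let $T_c(C)$ be the set of $j$ such that every assignment in $X_{c,j}$ satisfies $C^c$.
If every assignment in $X_0$ satisfies $C^0$, let $\widehat C$ be the clause of all $r_{cj}$.
Otherwise let $\widehat C=\{r_{cj}:j\in T_c(C)\}$.
This translation is monotone in $C$ and sends the empty clause to itself.
We derive the translation of each line from $\FPHP_t$ and earlier translations in $O(t^2)$ resolution steps, which proves the first bound.

If no assignment in any $X_\chi$ falsifies $C$, then $\widehat C$ contains a pigeon clause.
So assume otherwise.
The maps $\chi$ for which $X_\chi$ contains a falsifying assignment then form the nonempty product $\prod_c([t]\smallsetminus T_c(C))$.

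If $C$ contains a clause of $F$, the second condition gives $T_c(C)=T_{c'}(C)=[t]\smallsetminus\{j\}$.
Then $\widehat C$ follows from two pigeon clauses and a hole clause.
If $C=\varphi(C')$, the first condition gives $\widehat C=\widehat{C'}$.

Suppose that $C$ is obtained from $C_1$ and $C_2$ by resolving on a variable in $V_c$.
If $c=0$, an assignment in $X_0$ that falsifies $C^0$ also falsifies some $C_i^0$, and then $\widehat{C_i}\subseteq\widehat C$.
If $c\ge1$, then $\widehat{C_1}$ and $\widehat{C_2}$ are contained in $\widehat C$ apart from variables of pigeon $c$, and $T_c(C_1)\cap T_c(C_2)\subseteq T_c(C)$.
So each $j\in T_c(C_1)\smallsetminus T_c(C)$ lies outside $T_c(C_2)$.
For each such $j$, resolving $\widehat{C_2}$ with functional clauses gives $\widehat C\vee\n{r_{cj}}$.
Resolving these clauses with $\widehat{C_1}$ gives $\widehat C$.

\textit{(Lex-leader.)}
Fix the list $v_1,\dots,v_N$ and a refutation of length $\Rl(F)$.
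As usual for resolution, we may remove weakening and tautologies.
Let $\alpha_0$ and $\alpha_{c,j}$ be the lexicographically largest members of $X_0$ and $X_{c,j}$, with respect to the list restricted to their variables.
Substitute $\alpha_0(x)$ for each $x\in V_0$, and $\bigvee\{r_{cj}:\alpha_{c,j}(x)\text{ is true}\}$ for each $x\in V_c$.
For the variable $e_i$ of a symmetry $\varphi$, substitute the image of $\bigwedge_{h\le i}(v_h\leftrightarrow\varphi(v_h))$.
Lines become formulas of constant depth, and resolution steps become cuts.
It remains to derive the images of the input clauses from $\FPHP_t$ in constant depth and polynomial size.

Under the assumption $r_{cj}$, the functional clauses evaluate the image of each $x\in V_c$ to $\alpha_{c,j}(x)$.
Let $A\in F$.
If $\alpha_0$ satisfies $A$, its image is trivially true.
Otherwise each variable of $\widehat A$ implies the image of $A$, and we derived $\widehat A$ above.
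The clauses defining the $e_i$ become tautologies with immediate proofs.

Finally, consider $(e_{i-1}\wedge\varphi(v_i))\to v_i$ with $v_i$ over $V_c$ and $c\ge1$.
Assume $r_{cj}$.
The assignment $\alpha_{c,j}\circ\varphi$ belongs to $X_{c,j}$, so it is not larger than $\alpha_{c,j}$.
Hence $\alpha_{c,j}$ satisfies $\varphi(v_i)\to v_i$, or it falsifies $v_h\leftrightarrow\varphi(v_h)$ for some $h<i$ with $v_h$ over $V_c$.
In the second case, a conjunct of the image of $e_{i-1}$ evaluates to false.
In both cases the image of the implication follows, and the pigeon clause of $c$ removes the assumption.
For $c=0$ the same argument needs no assumption.

We obtain a Frege refutation of $\FPHP_t$ of constant depth and of size polynomial in $t$ and $\Rl(F)$.
\end{proof}

\subsection{The Pigeonhole Principle}
The formula $\PHP_n$ has a choice clause $\bigvee_{j\in[n]}p_{ij}$ for each pigeon $i\in[n+1]$, with guards $\Gamma_{ij}$.
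Its other clauses are $\Gamma_{ij}\vee\Gamma_{i'j}$ for $i\ne i'$.
Both $\Rs(\PHP_n)$ and $\Rl(\PHP_n)$ are polynomial, by Lemma~\ref{lem:wlog} with $l_i=p_{ii}$, $D_i=\{p_{ij}:j\ge i\}$ and transpositions of holes.

For $f:[n+1]\to[n]$, let $\PHP_f$ result from eliminating all variables $p_{i,f(i)}$.
The \emph{weight} of a hole $j$ is $|f^{-1}(j)|$.

\begin{lemma}\label{lem:php}
For $n\ge4$, the results of exhaustive runs on $\PHP_n$ are exactly the formulas $\PHP_f$.
The symmetries of $\PHP_f$ are the maps $p_{ij}\mapsto p_{\pi i,\tau j}$, where $\pi$ and $\tau$ are permutations with $f\pi=\tau f$.
\end{lemma}
\begin{proof}
The first elimination for a pigeon $i$ is bounded.
Afterwards, each remaining $p_{ij}$ occurs in $2n$ clauses.
Resolve $\Gamma_{i,f(i)}\vee\Gamma_{i',f(i)}$ with $\Gamma_{ij}\vee\Gamma_{i''j}$ for $i'\ne i''$.
This gives $n(n-1)>2n$ distinct non-tautological resolvents, which are new because they involve three pigeons.
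So no second elimination for $i$ is bounded.

The stated maps are symmetries.
Conversely, two literals of $\PHP_f$ occur in the same clauses exactly if they lie in the same guard, so every symmetry permutes the guards.
The guards with more than one literal are the default guards, and each consists of all positive literals of one pigeon.
This yields $\pi$.
Two guards occur together exactly if they belong to the same hole, which yields $\tau$.
Default guards are mapped to default guards, so $f\pi=\tau f$.
\end{proof}

None of the other simplification rules of \cite{anders} applies to $\PHP_f$.
For each clause there is a placement of the pigeons that violates only that clause.
So the formula is minimally unsatisfiable and has no pure literal, subsumed clause or blocked clause.
It has no unit clause.
Two clauses that can be resolved belong to different holes and share no literal, which excludes self-subsumption.

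\begin{theorem}\label{thm:php}
Let $n$ be sufficiently large.
\begin{enumerate}
\item There is an $f$ with $|\Aut(\PHP_f)|\ge\lceil n/2\rceil!$ such that $\Rs(\PHP_f)\ge2^{\Omega(n^{1/3})}$ and $\Rl(\PHP_f)\ge2^{n^{\Omega(1)}}$.
\item If $f$ has $m_w$ holes of weight $w$, then $\Rs(\PHP_f)\le O(n^4)\prod_{w\ge0}(m_w+1)^4$. This is always at most $2^{O(\sqrt n)}$, and it is polynomial if there are $O(1)$ different weights.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(Lower bound.)}
Let $t$ be maximal with $6(t+2)^3\le n$.
For each $c\in[t+1]$, create one hole of weight $c+1$ and $c-1$ holes of weight $t+2+c$.
These are the $c$ \emph{private} holes of $c$.
The $c+1$ pigeons whose default is the first of them form \emph{team} $c$.
Also create $t$ \emph{shared} holes, of weights $2t+4,\dots,3t+3$.

So far we have at most $(t+2)^2$ holes, of total weight at most $n/2$.
Each has weight at least $2$, so we can map the pigeons without a default injectively to the remaining holes.
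This defines $f$.
There are more than $n/2$ holes of weight $1$, and symmetries permute them arbitrarily.

Let $V_c$ consist of the variables of team $c$, and let $V_0$ consist of all other variables.
Let $X_{c,j}$ contain the assignments in which the pigeons of team $c$ select, bijectively, their private holes and the $j$-th shared hole.
The teams have one more pigeon than there are private and shared holes.
So the number of pigeons outside the teams equals the number of holes of weight at most $1$.
Let $X_0$ contain the assignments in which these pigeons select these holes bijectively.

By Lemma~\ref{lem:php}, symmetries preserve weights.
They therefore preserve each team, each set of private holes and each shared hole, which gives the first condition of Definition~\ref{def:family}.
A clause is falsified only if its two pigeons select its hole.
In $X_\chi$, this requires that the hole is the $j$-th shared hole and that the pigeons belong to teams $c\ne c'$ with $\chi(c)=\chi(c')=j$.
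This is the second condition, and Lemma~\ref{lem:family} applies with $t=\Theta(n^{1/3})$.

\textit{(Upper bound.)}
Number the pigeons so that those with the same default are consecutive.
A \emph{state} $(Z,J)$ consists of a set $Z$ of pigeons with distinct defaults and a set $J$ of holes disjoint from $f(Z)$.
Let $Q$ consist of all pigeons outside $Z$ except the first $|J|$ of them.
Since $|Z|+|J|\le n$, the set $Q$ has a least member $i$.
Define
\[C=C(Z,J)=\bigcup_{z\in Z}\Gamma_{z,f(z)}\ \cup\ \{p_{i'j}:i'\in Q,\ j\in J,\ j\ne f(i')\}.\]
For each hole $j$, we obtain $C\vee\Gamma_{ij}$ by the first of the following cases that applies.
\begin{itemize}
\item If $j\in f(Z)$, it contains a clause of $\PHP_f$.
\item If $j=f(i)$, it contains $C(Z\cup\{i\},\emptyset)$.
\item If $j\in J$, it is a tautology.
\item Otherwise, it follows from $C(Z,J\cup\{j\})$ by resolving each literal $p_{i'j}$ with $\n{p_{i'j}}\vee\n{p_{ij}}$.
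\end{itemize}
Resolving these $n$ clauses gives $C$.
So $C$ follows in $O(n^2)$ steps from the clauses of at most $n$ states for which $(|Z|,|J|)$ is lexicographically larger.
The clause $C(\emptyset,\emptyset)$ is empty.

We now classify states.
For a hole $j\ne f(i)$, the set $f^{-1}(j)$ lies entirely below or entirely above $i$, where we count the empty set as below.
For each weight and each of the two sides, record how many of these holes lie in $f(Z)$ and how many lie in $J$.
Also record $i$, whether $f(i)\in J$, and the member of $Z$ with default $f(i)$, if there is one.
There are $O(n^2)\prod_w(m_w+1)^4$ records.
Two states with the same record are related by a symmetry that fixes $i$ and preserves $[i-1]$.
Since $Q=\{i,\dots,n+1\}\smallsetminus Z$, this symmetry maps one clause to the other.
It thus suffices to derive one clause per record, in decreasing order of $(|Z|,|J|)$, and to obtain its premises by the symmetry rule.

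Finally, $m_0\le n$, and $\prod_{w\ge1}(m_w+1)$ counts the submultisets of the positive weights.
These are distinct partitions of integers up to $n+1$, of which there are $2^{O(\sqrt n)}$.
\end{proof}

\subsection{Clique-Coloring}
The bad run in Theorem~\ref{thm:php} is chosen with care.
On the next family, a typical run is bad.

The formula $\CC_n$ claims that a graph on the vertex set $U=[n^6]$ has a clique of size $n+1$ and an $n$-coloring.
For each \emph{index} $i\in[n+1]$ it has a choice clause $\bigvee_{v\in U}a_{iv}$, with guards $A_{iv}$.
For each vertex $v$ it has a choice clause $\bigvee_{j\in[n]}b_{vj}$, with guards $B_{vj}$.
There is an edge variable $x_{uv}=x_{vu}$ for each pair of vertices.
For $i\ne i'$, $u\ne v$ and $j\in[n]$, the remaining clauses are
\[A_{iv}\vee A_{i'v},\qquad A_{iu}\vee A_{i'v}\vee x_{uv},\qquad B_{uj}\vee B_{vj}\vee\n{x_{uv}}.\]
Both $\Rs(\CC_n)$ and $\Rl(\CC_n)$ are polynomial.
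To see this, apply Lemma~\ref{lem:wlog} to the literals $a_{11},\dots,a_{n+1,n+1},b_{11},\dots,b_{nn}$, the clauses $\{a_{iv}:v\ge i\}$ and $\{b_{jj'}:j'\ge j\}$, and transpositions of vertices and of colors.

\begin{theorem}\label{thm:cc}
Let $F'$ result from an exhaustive run on $\CC_n$ in which each step is chosen uniformly among the bounded steps.
With probability $1-o(1)$, we have $\Rs(F')\ge2^{\Omega(n)}$ and $\Rl(F')\ge2^{n^{\Omega(1)}}$.
\end{theorem}
\begin{proof}
\textit{(The run.)}
For large $n$, the only bounded steps are eliminations from choice clauses that are still present.
Indeed, $x_{uv}$ has $n(n+2)$ occurrences and $n^2(n+1)$ new resolvents.
After the first elimination for a vertex $v$, each remaining $b_{vj}$ has $2(|U|-1)$ occurrences and $(|U|-1)(|U|-2)$ new resolvents, which involve three vertices.
After the first elimination for an index $i$, each remaining $a_{iv}$ has $2n|U|$ occurrences and at least $\binom n2|U|^2$ new resolvents, which involve three indices.
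So the run picks a default color $f(v)$ for each vertex and a default vertex $g(i)$ for each index, all independently and uniformly.

With probability $1-o(1)$, the color classes of $f$ are nonempty and have pairwise different sizes.
For this, note that every class has at least $n^5/2$ vertices, except with exponentially small probability.
Given that two classes have total size $s\geq n^5$, their sizes are equal with probability $O(s^{-1/2})=O(n^{-5/2})$.
A union bound over the pairs of colors gives the assertion.

Also, $g$ is injective with probability $1-o(1)$, and then $h=f\circ g$ is a uniformly random map $[n+1]\to[n]$.
Call an index \emph{isolated} if no other index has the same value under $h$.
The expected number of isolated indices is $(1/\mathrm e+o(1))n$, and changing one value of $h$ changes this number by at most $2$.
By the bounded differences inequality, there are $t+1\ge n/3$ isolated indices with probability $1-o(1)$.
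We assume that all these events occur.

\textit{(The symmetries.)}
Group together the literals that occur in the same clauses.
The groups are the guards and the single edge literals.
Only the default guards have more than one literal, and their sizes $|U|-1$ and $n-1$ distinguish indices from vertices.
So a symmetry $\varphi$ induces permutations $\pi$ of the indices and $\psi$ of the vertices, and it permutes the guards of each kind.

Two $B$-guards occur together exactly if they have the same color.
Hence $\varphi(B_{vj})=B_{\psi v,\tau j}$ for a permutation $\tau$.
The union of two $A$-guards is a clause exactly if they have the same vertex.
Hence $\varphi(A_{iv})=A_{\pi i,\psi'v}$ for a permutation $\psi'$.
The clauses containing $x_{uv}$ and $\n{x_{uv}}$ give $x_{\psi'u,\psi'v}=\varphi(x_{uv})=x_{\psi u,\psi v}$ for all $u\neq v$, so $\psi'=\psi$.
Defaults are preserved, so $f\psi=\tau f$ and $g\pi=\psi g$.
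As the color classes have different sizes, $\tau$ is the identity.
Thus $\psi$ preserves each color class, and $\pi$ preserves each fiber of $h$.

\textit{(The family.)}
There are $n-t$ indices that are not isolated.
For each fiber of $h$ of size at least $2$, reserve as many colors as it has members, using disjoint sets of colors.
This leaves $t$ shared colors.
Let $V_c$ consist of the variables of the $c$-th isolated index.
Let $X_{c,j}$ contain the assignments in which this index selects a vertex whose default is the $j$-th shared color.

Let $V_0$ consist of all other variables, and let $X_0$ contain all assignments of the following form.
Each vertex $v$ selects $f(v)$.
The variable $x_{uv}$ is true exactly if $f(u)\ne f(v)$.
The members of each fiber of size at least $2$ select vertices whose colors are exactly the colors reserved for that fiber.

These sets are nonempty, and they are invariant by the description of the symmetries.
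The clauses with $B$-guards are always satisfied.
A clause with $A$-guards is falsified only if its two indices select the vertices named in it and these have the same color.
That color must be shared, and both indices must be isolated.
So we have a pigeonhole family of order $t=\Omega(n)$, and Lemma~\ref{lem:family} applies.
\end{proof}

\section{Conclusion and Future Work}
Restricting variable elimination to whole orbits is close to necessary if refutations based on global symmetry are to stay short on all inputs.
On keyed ordering formulas, $k$ bounded steps lead to a length of roughly $N^k$, whichever variables are chosen.
On clique-coloring formulas with many vertices, a random elimination order already causes a superpolynomial loss.
The pigeonhole principle shows that a large surviving group is no protection.

Several questions remain.
For the worst run on the pigeonhole principle, our bounds of $2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt n)}$ do not match.
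We also do not know how much of the loss can be recovered by local symmetries, or by further preprocessing that derives new clauses before symmetries are detected.
Finally, Theorem~\ref{thm:php} suggests giving symmetric choice clauses their defaults in a regular pattern.
By Theorem~\ref{thm:every} no such rule works on all formulas, but it may be worth testing in practice.

\end{document}
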